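\documentclass{amsart}

\usepackage{amssymb, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Second order SPDEs with arbitrary noise covariance]
{Optimal parameter estimation for second order SPDEs with arbitrary noise covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}


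\begin{abstract}
The damping and the speed in a stochastic wave or plate equation are estimated from $N$ Fourier modes, observed on a fixed time interval. The spatial covariance of the noise is unknown and need not commute with the Laplacian. The maximum likelihood estimator is shown to be strongly consistent. After studentization it satisfies a joint Berry--Esseen bound of the optimal order $N^{-1/2}$, up to logarithms, uniformly over all covariances. The estimator is efficient for each covariance and asymptotically minimax with the exact constant. Commuting noise is the least favourable.
\end{abstract}

\maketitle

\section{Introduction}
Two approaches to drift estimation for stochastic hyperbolic equations are close to this paper. The first relies on ergodicity. Jan\'ak \cite{janak} constructed minimum contrast estimators and proved that they are strongly consistent and asymptotically normal as the time horizon $T$ tends to infinity (\cite[Theorems 4.5 and 5.8]{janak}). The covariance $Q$ of the noise may be any known, strictly positive, nuclear operator. The sequel \cite{janak2} treats partial observations when $Q$ is diagonal.

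The second approach keeps $T$ fixed and lets the number $N$ of observed modes grow, as in \cite{HR}. For hyperbolic equations it is due to Liu and Lototsky \cite{LL1, LL2}, and the Malliavin--Stein method was applied to it in \cite{DP}. These papers need the modes to be independent. Non-commuting operators were allowed in \cite{LR} for parabolic equations, under order and non-degeneracy conditions. The results on local and discrete measurements of the wave equation in \cite{Z, TZ, TTZ} concern white noise or Riesz noise.

We consider the model of \cite{janak}. Its basic instance is
\begin{equation}\label{wave}
\frac{\partial^2 u}{\partial t^2} = b\Delta u - 2a\frac{\partial u}{\partial t} + \eta
\quad\text{on } \R_+\times D,\qquad u(0)=u_1,\quad \frac{\partial u}{\partial t}(0)=u_2,
\end{equation}
with Dirichlet boundary conditions. The noise $\eta$ is white in time and has spatial covariance $Q$, and $\theta=(a,b)$ is unknown.

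Our aim is to keep the generality of $Q$ while removing both the limit $T\to\infty$ and the knowledge of $Q$. Let $\hat\theta$ be the maximum likelihood estimator based on $N$ modes, and let $J=LL^\top$ be the Cholesky decomposition of the observed information. The main result, Theorem \ref{main}, says for $u_1=0$ and any fixed $T>0$ that
\begin{equation}\label{intro}
\sup_{Q,\,u_2}\ \sup_{B\subset\R^2\text{ convex}}
\big|\Prob\big(L^\top(\hat\theta-\theta)\in B\big)-\mathcal N(0,I)(B)\big|\le C\,\frac{(\log N)^{17}}{\sqrt N}.
\end{equation}
A general $u_1$ adds one explicit term. The exponent $1/2$ cannot be improved; we have not tried to optimize the power of the logarithm. The estimator is strongly consistent for every initial condition (Theorem \ref{consistency}). Where \cite[Theorem 5.10]{janak} compares two families of estimators, Theorem \ref{optimal} compares $\hat\theta$ with all estimators based on the same modes.

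For diagonal $Q$ the estimator is that of \cite{LL1, LL2}, and its normality follows from a law of large numbers for $J$. No such law holds uniformly in $Q$ (Example \ref{random}). After the noise is whitened, the drift matrix is not normal and its norm may be arbitrarily large. The matrix $J$ may then stay random and be almost singular. We show instead that $J$ hardly changes when the noise is shifted in the direction of the score. The quantity that measures this change is akin to the statistical curvature of \cite{efron}. The principle that the divergence of a random unit vector can be Gaussian appears in \cite{UZ}.

Section \ref{prelim} fixes the setting and recalls some Gaussian inequalities. Section \ref{semigroup} contains two deterministic estimates for the semigroup. The estimator is introduced in Section \ref{estimation}, where its consistency is proved. Section \ref{normality} deals with asymptotic normality, optimality and the comparison with \cite{janak}. Examples are given in Section \ref{examples}.

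We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ both for the operator norm and for the norm of $H=L^2((0,T);\R^N)$. Further, $\|\cdot\|_2$ is the Hilbert--Schmidt norm and $s_1(\cdot)\ge s_2(\cdot)\ge\dots$ are singular values.

\section{Preliminaries}\label{prelim}
Let $(e_n)$ be an orthonormal basis of $L^2(D)$ and let $Ae_n=-\alpha_ne_n$, where $0<\alpha_1\le\alpha_2\le\dots$ and $\alpha_n\to\infty$. Let $(u,v)$ be the mild solution of
$$
du=v\,dt,\qquad dv=(bAu-2av)\,dt+Q^{1/2}dB,\qquad (u,v)(0)=(u_1,u_2),
$$
where $B$ is a cylindrical Brownian motion. We take $(u_1,u_2)\in\mathrm{Dom}((-A)^{1/2})\times L^2(D)$ deterministic; an initial value independent of $B$ is handled by conditioning. Put $\Sigma_N=\sum_{n\le N}\alpha_n$ and assume:
\begin{itemize}
\item[(A1)] $Q\ge0$ is nuclear and all the matrices $Q_N=(\langle Qe_n,e_k\rangle)_{n,k\le N}$ are invertible.
\item[(A2)] $\kappa:=\sup_N N\alpha_N/\Sigma_N<\infty$.
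\end{itemize}
Condition (A1) holds whenever $Q$ is nuclear and strictly positive, and ``every $Q$'' will mean every $Q$ satisfying (A1). Condition (A2) holds under Weyl's law. It gives $(1-\kappa/N)\Sigma_N\le\Sigma_{N-1}$, so $\alpha_N\le\Sigma_N\le CN^\kappa$.

Except in Subsection \ref{long}, $T>0$ is fixed and $\theta$ lies in a compact rectangle $\Theta\subset(0,\infty)^2$ with nonempty interior. \emph{The constants $c,C>0$ and all $o(1)$ terms depend only on $(\alpha_n)$, $T$ and $\Theta$. They never depend on $Q$, $u_1$ or $u_2$.} In the lemmas and proofs, $N$ exceeds such a constant.

Let $u^N,v^N\in\R^N$ consist of the first $N$ coordinates of $u,v$, and let $\Lambda=\diag(\alpha_1,\dots,\alpha_N)$. Write $Q_N=GG^\top$ with $G$ lower triangular, and set $y=G^{-1}u^N$, $M=G^{-1}\Lambda G$. Then
\begin{equation}\label{white}
d\dot y=-(2a\dot y+bMy)\,dt+dW
\end{equation}
for a standard Brownian motion $W$ in $\R^N$. All we know about $M$ is that it is lower triangular with diagonal $\alpha_1,\dots,\alpha_N$.

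A solution of $\ddot f+2a\dot f+bMf=0$ is called \emph{free}. Derivatives of free solutions are free. For $h\in\R^2$ put
$$
c_h=h_2/b,\qquad \ell_h(s)=2h_1-c_h(s+2a).
$$
With $\partial=d/dt$, every free $f$ satisfies $2h_1\dot f+h_2Mf=\ell_h(\partial)\dot f$. Let $R$ be the free matrix solution with $R(0)=0$, $\dot R(0)=I$. Let $K_h$ be the operator on $H$ given by
$$
K_hf(t)=\int_0^tk_h(t-r)f(r)\,dr,\qquad k_h=2h_1\dot R+h_2MR .
$$
For a Hilbert--Schmidt operator $X$ on $H$ we write $X\dot W=\sum_i\big(\int_0^Tf_i\cdot dW\big)Xf_i$, where $(f_i)$ is an orthonormal basis. Then
\begin{equation}\label{phi}
\phi_h:=2h_1\dot y+h_2My=m_h+K_h\dot W,
\end{equation}
where $m_h=\ell_h(\partial)\E\dot y$ is free. The subscripts $1,2$ on $\phi$ and $K$ stand for $h=(1,0)$ and $h=(0,1)$.

A \emph{polynomial of degree at most $k$} is an element of the sum of the Wiener chaoses of $W$ of orders $0,\dots,k$. The Malliavin derivative is denoted by $\cD$; see \cite{NP}.

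\begin{proposition}\label{tools}
Let $k\le4$ and $x,\varepsilon>0$.
\begin{itemize}
\item[(i)] Let $z\mapsto X_z$ be a linear map from $\R^k$ to the Hilbert--Schmidt operators on $H$. With probability at least $1-Ce^{-cx^2}$, we have $\|X_z\dot W\|\le x\|X_z\|_2$ for all $z$.
\item[(ii)] Let $z\mapsto\xi_z$ be a linear map from $\R^k$ to adapted processes with paths in $H$, and write $\|\xi_z\|^2=z^\top Vz$ with $V$ symmetric. With probability at least $1-e^{-x}$, for all $z$,
$$
\Big(\int_0^T\xi_z\cdot dW\Big)^2\le\big(\|\xi_z\|^2+\varepsilon|z|^2\big)\big(2x+\log\det(I+V/\varepsilon)\big).
$$
\item[(iii)] A real polynomial $p\ne0$ of degree at most $4$ satisfies $\Prob(|p|\le\varepsilon\E|p|)\le C\varepsilon^{1/4}$.
\item[(iv)] A polynomial $V$ of degree at most $2$ with values in a Hilbert space satisfies $\Prob(\|\cD V\|_2>x\|V\|)\le C/x$.
\end{itemize}
\end{proposition}
\begin{proof}
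For (i), apply Gaussian concentration to an orthonormal basis of the range of $z\mapsto X_z$. Part (ii) is the method of mixtures \cite{PKL}: integrate the exponential supermartingale over $z\sim\mathcal N(0,\varepsilon^{-1}I)$, and use the Markov and Cauchy--Schwarz inequalities.

In (iii) and (iv) we may assume, by approximation, that all dimensions are finite. Then (iii) is the Carbery--Wright inequality \cite{CW}. Kane \cite[Lemma 9]{kane} proved that
$$
\Prob\big(|p(\xi)|\le\varepsilon|\xi'\cdot\nabla p(\xi)|\big)\le Ck^2\varepsilon
$$
for real polynomials $p\neq0$ of degree $k$ and independent standard Gaussian vectors $\xi,\xi'$. Apply this to $p=\xi''\cdot V$, where $\xi''$ is a third such vector. Given $\xi$, the variable $p(\xi)$ is Gaussian with variance $\|V\|^2$, and $\xi'\cdot\nabla p(\xi)$ is a Gaussian bilinear form with variance $\|\cD V\|_2^2$. By the Paley--Zygmund inequality, with conditional probability at least $c$ we have both $|\xi'\cdot\nabla p(\xi)|\ge\|\cD V\|_2/2$ and $|p(\xi)|\le C\|V\|$. This gives (iv).
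\end{proof}

\section{The semigroup}\label{semigroup}
Put
$$
\cA=\begin{pmatrix}0&I\\-bM&-2aI\end{pmatrix},\qquad S(t)=e^{t\cA},\qquad
\lambda=\log\Big(N+\|\cA\|+\max_{0\le t\le T}\|S(t)\|\Big).
$$
The eigenvalues $z_1,\dots,z_{2N}$ of $\cA$ are the roots of the polynomials $z^2+2az+b\alpha_n$. Hence $-2a\le\re z_j<0$ and $|z_j|\le C\sqrt{\alpha_N}$. Also $\|K_h\|_2\le e^{C\lambda}|h|$.

The number $\lambda\ge\log N$ is not bounded in $Q$. The first lemma shows that non-normality costs only a power of $\lambda$. The second shows that a large $\lambda$ forces a much larger gain in information.

\subsection{A Bernstein inequality}
\begin{lemma}\label{bernstein}
There are an even integer $q\ge\lambda^2$ and a number $\beta$ with $q/T\le\beta\le C\lambda^4\sqrt{\alpha_N}$ such that the following holds. For every free solution $f$ and every bounded interval $\mathcal T$ of length at least $\tau:=T/q$,
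\begin{equation}\label{bern}
\|\dot f\|_{L^2(\mathcal T)}\le\beta\|f\|_{L^2(\mathcal T)},\qquad
\sup_{\mathcal T}|f|^2\le3\beta\|f\|^2_{L^2(\mathcal T)}.
\end{equation}
The same is true with $M^\top$ in place of $M$.
\end{lemma}
\begin{proof}
In the coordinates $(f,\dot f+af)$ the matrix $\cA+a$ has zero diagonal blocks, so conjugation by $\diag(I,-I)$ changes its sign. Hence $\|S(-t)\|\le Ce^{2at}\|S(t)\|$ for $t\ge0$, and $\|S(t)\|\le e^{C\lambda(1+|t|)}$ for all real $t$. Replacing $M$ by $M^\top$ transposes the four blocks of $S(t)$ and preserves this bound. Taking Laplace transforms, we find $\gamma=C\lambda>2a$ such that
$$
\|(s-\cA)^{-1}\|\le e^{C\lambda}\qquad\text{for }|\re s|\ge\gamma .
$$

Let $\delta=\pi/(4\gamma)$ and consider the Blaschke product of the strip $|\re s|\le\gamma$,
$$
\mathcal B(s)=\prod_{j=1}^{2N}\frac{\sin\delta(s-z_j)}{\cos\delta(s+\bar z_j)} .
$$
It is bounded and holomorphic in the strip, has modulus one on the boundary, and satisfies $|\mathcal B(s)|\ge\prod_j\tanh(\delta|\im(s-z_j)|)$. The function $\mathcal B(s)(s-\cA)^{-1}$ has no poles and vanishes at infinity. So its norm is at most $e^{C\lambda}$ throughout the strip. Moreover $|\mathcal B(s)|\ge1/2$ if $\delta|\im(s-z_j)|\ge\log(4N)$ for all $j$. Therefore the resolvent is bounded by $e^{C\lambda}$ on a circle of radius $\sigma=C\lambda^2\sqrt{\alpha_N}$ about the origin, which encloses the spectrum. Cauchy's formula gives
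\begin{equation}\label{powers}
\|\cA^n\|\le e^{C\lambda}\sigma^{n+1},\qquad n\ge0 .
\end{equation}

Let $q$ be the least even integer above $\max(4T\sigma,\lambda^2)$. Let $\mathcal T$ have length $\tau$, and take norms in $L^2(\mathcal T)$. The Taylor polynomial $p$ of $f$ of degree $n-1$ at the left endpoint satisfies $\|f-p\|\le\tau^n\|f^{(n)}\|$ and $\|\dot f-\dot p\|\le\tau^{n-1}\|f^{(n)}\|$. The $L^2$ Markov inequality \cite{HST} gives $\|\dot p\|\le Cn^2\tau^{-1}\|p\|$. Using \eqref{powers} and $\tau\sigma\le1/4$, we get
$$
\|\dot f\|\le Cn^2\tau^{-1}\|f\|+Cn^24^{-n}e^{C\lambda}\sigma^2\big(\|f\|+\|\dot f\|\big).
$$
Since $\sigma\le e^{C\lambda}$, the choice $n=\lceil C'\lambda\rceil$ makes the last coefficient at most $1/2$. This proves the first inequality, with $\beta=C\lambda^2/\tau$. A longer interval is covered by subintervals of length $\tau$ with overlap at most two. The second inequality follows from $\sup|f|^2\le\tau^{-1}\|f\|^2+2\|f\|\|\dot f\|$.
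\end{proof}

\subsection{Growth and the second singular value}
\begin{lemma}\label{growth}
For every unit vector $h$ we have $s_2(K_h)\ge e^{c\sqrt\lambda}-N$.
\end{lemma}
\begin{proof}
Put $P=s_2(K_h)+N+\beta$, and write $x\preceq x'$ for $x\le P^Cx'$.

\emph{Step 1: a bound on a hyperplane.} Consider the map
$$
L^2((0,T/3);\R^N)\ni\zeta\mapsto\int_0^{T/3}S(T/3-r)\binom{0}{\zeta(r)}dr\in\R^{2N}.
$$
Up to time reversal, its adjoint sends $(x_1,x_2)$ to $z=R^\top x_1+\dot R^\top x_2$. This is a free solution for $M^\top$, with $z(0)=x_2$ and $\dot z(0)=x_1-2ax_2$. By \eqref{bern}, $|x|\preceq\|z\|_{L^2(0,T/3)}$. So the map has a linear right inverse $x\mapsto\zeta_x$ of norm $\preceq1$. Extend $\zeta_x$ by zero to $(0,T)$.

The operator $K_h$ has norm $s_2(K_h)$ on a hyperplane of $H$. Let $\mathcal X$ be the set of $x$ for which $\zeta_x$ lies in it. This subspace has codimension at most one. If $f$ is the free solution with initial value $x\in\mathcal X$, then $K_h\zeta_x(T/3+t)=\ell_h(\partial)\dot f(t)$ for $0\le t\le2T/3$. Hence
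$$
\|\ell_h(\partial)\dot f\|_{L^2(0,2T/3)}\preceq|x| .
$$
If $|c_h|(\beta+2a)\le1/2$, then $|h_1|\ge3/4$, and \eqref{bern} gives the same bound for $\dot f$ and $\ddot f$. In this case put $\mu=0$. Otherwise $\ell_h(s)=-c_h(s-\mu)$ with $\mu$ real and $|\mu|+|c_h|^{-1}\preceq1$. In both cases the bound holds for $p(\partial)f$, where $p(s)=s(s-\mu)$. By \eqref{bern} again,
\begin{equation}\label{hyper}
\|B_t|_{\mathcal X}\|\preceq1\quad\text{for }0\le t\le2T/3,\qquad\text{where }B_t=p(\cA)S(t).
\end{equation}
Up to a matrix of norm $\preceq1$,
$$
B_0=-b\begin{pmatrix}I&0\\-(\mu+2a)I&I\end{pmatrix}\begin{pmatrix}M&0\\0&M\end{pmatrix}.
$$
Thus $\|M\|=s_2(\diag(M,M))\preceq1$, and so $\|\cA\|\le P^{C_1}$.

\emph{Step 2: doubling.} Put $\Xi_t=1+\max_{0\le r\le t}\|S(r)\|$. We claim that
\begin{equation}\label{double}
\Xi_{2t}\preceq\Xi_t\qquad\text{for }P^{-C_1}\le t\le T/2 .
\end{equation}
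We use the following fact. If a complex $2N\times2N$ matrix $Z$ has both $s_2(Z)$ and its spectral radius at most $1/(4N)$, then
\begin{equation}\label{inverse}
\|(I-Z)^{-1}\|=\frac{\prod_{i<2N}s_i(I-Z)}{|\det(I-Z)|}\le4(1+\|Z\|).
\end{equation}

Choose $\gamma$ with $\gamma-C_2t^{-1}\log P\in\{1,3\}$ and $|\gamma-\mu|\ge1$. Let $\re s=\gamma$ and $|s|\le\|\cA\|+\gamma+1$, so that $|p(s)|\ge1$. Define
$$
Z=\frac{e^{-st}B_t}{p(s)},\qquad Z'=\int_0^te^{-sr}B_r\,dr+s+\cA-\mu .
$$
These matrices commute with each other and with $\cA$. They satisfy
$$
(s-\cA)Z'=p(s)(I-Z),\qquad\|Z\|+\|Z'\|\preceq\Xi_t .
$$
By \eqref{hyper}, we can fix $C_2$ so large that the norm of $Z$ on the complexification of $\mathcal X$ and the spectral radius of $Z$ are at most $1/(8N)$. For $Z'$ these two quantities are $\preceq1$. So \eqref{inverse} gives
$$
\|(I-\vartheta Z-wZ')^{-1}\|\preceq\Xi_t\qquad\text{for }\vartheta\in[0,1],\ w\in\mathbb C,\ |w|\le P^{-C}.
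$$
Cauchy's estimate for the derivative at $w=0$ yields $\|(I-\vartheta Z)^{-2}Z'\|\preceq\Xi_t$. Since $\int_0^1(I-\vartheta Z)^{-2}d\vartheta=(I-Z)^{-1}$, we obtain $\|(s-\cA)^{-1}\|\preceq\Xi_t$.

Now represent $S(r)$, $r\le2t$, as the Cauchy integral of $e^{rs}(s-\cA)^{-1}$ over the boundary of $\{|s|\le\|\cA\|+\gamma+1,\ \re s\le\gamma\}$. On the circular part the resolvent has norm at most one. The length of the contour and the factor $|e^{rs}|$ are $\preceq1$. This proves \eqref{double}.

\emph{Step 3: conclusion.} For $t\le2P^{-C_1}$ we have $\Xi_t\le1+e^2$. At most $C\log P$ doublings lead from such a time to $T$. Hence $\lambda\le C\log^2P$. The bound on $\beta$ turns this into
$$
\sqrt\lambda\le C\log(s_2(K_h)+N)+C\log\lambda,
$$
and the last term is absorbed by the left side.
\end{proof}

\section{Parameter estimation}\label{estimation}
We observe $(u^N(t),\,0\le t\le T)$, and hence $v^N$. The quadratic variation of $v^N$ on $[0,T]$ is $TQ_N$, so $Q_N$ is a function of the data. Let $\Psi(t)$ be the $N\times2$ matrix with columns $2v^N(t)$ and $\Lambda u^N(t)$. Define
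\begin{equation}\label{mle}
J=\int_0^T\Psi^\top Q_N^{-1}\Psi\,dt,\qquad
\hat\theta=(\hat a,\hat b)=-J^{-1}\int_0^T\Psi^\top Q_N^{-1}\,dv^N .
\end{equation}
Then $h^\top Jh=\|\phi_h\|^2$. The matrix $J$ is a.s.\ invertible, because $\phi_h=0$ with $h\ne0$ would make $\dot y$ differentiable. By Girsanov's theorem, the likelihood is proportional to $\exp(-\frac12|J^{1/2}(\theta-\hat\theta)|^2)$. By \eqref{white},
\begin{equation}\label{error}
\hat\theta-\theta=-J^{-1}U,\qquad U_j=\int_0^T\phi_j\cdot dW .
\end{equation}
The information for diagonal $Q$ and zero initial condition is known from \cite{LL2} to be asymptotic to
$$
\cI_N=\varkappa\,\diag\Big(4N,\frac{\Sigma_N}b\Big),\qquad
\varkappa=\frac12\int_0^T(T-t)e^{-2at}dt=\frac{2aT-1+e^{-2aT}}{8a^2}.
$$
We shall see that $\cI_N$ is a lower bound for every $Q$. The direction in which $J$ is smallest is random, and the next lemma controls it.

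\begin{lemma}\label{plane}
Let $|\cdot|_*$ be a Euclidean norm on $\R^2$. Let $\psi_h=m_h+X_h\dot W$, where the $X_h$ are Hilbert--Schmidt operators depending linearly on $h$. Choose a random $|\cdot|_*$-orthonormal basis $g_1,g_2$ with $\psi_{g_1}\perp\psi_{g_2}$ and $l_1:=\|\psi_{g_1}\|\ge l_2:=\|\psi_{g_2}\|$. Let $\Pi$ be the projection onto $\psi_{g_1}^\perp$. Then there is a random variable $Y\ge1$ with $\Prob(Y>x)\le C/x$ such that
$$
\|X_{g_1}\|_2+\|X_{g_2}\|_2\le Yl_1,\qquad\|\Pi X_{g_2}\|_2\le Yl_2 .
$$
\end{lemma}
\begin{proof}
Fix a deterministic orthonormal basis $h,h'$. The first inequality is Proposition \ref{tools}(iv) for $V=(\psi_h,\psi_{h'})$. Next take the exterior product $V=\psi_h\wedge\psi_{h'}$. Then $\|V\|=l_1l_2$, and by antisymmetry $\cD V$ is the operator
$$
f\mapsto\pm\big(X_{g_1}f\wedge\psi_{g_2}+\psi_{g_1}\wedge X_{g_2}f\big).
$$
Hence $l_1\|\Pi X_{g_2}\|_2\le\|\cD V\|_2+l_2\|X_{g_1}\|_2$. The second inequality follows from the first and from Proposition \ref{tools}(iv), after enlarging $Y$.
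\end{proof}

Let $\Omega_k$ be the event that both $\det J/\E\det J$ and $\Tr J/\E\Tr J$ lie in $[N^{-k},N^k]$. Proposition \ref{tools}(iii) and Markov's inequality give
\begin{equation}\label{omega}
\Prob(\Omega_8)\ge1-CN^{-2}.
\end{equation}
We say that a statement holds \emph{typically} if it holds on $\Omega_9$ outside an event of probability at most $Ce^{-c\lambda^2}$. Let $j_0$ be the smaller eigenvalue of $J$, and put
$$
|h|_0^2=|h|^2+\E\|\phi_h\|^2,\qquad\nu(h)^2=\int_0^\tau\|k_h(t)\|_2^2\,dt,\qquad
\varrho=\max\Big(1,\frac\lambda{C_0\log^2N}\Big).
$$

\begin{lemma}\label{lower}
If the constant $C_0$ is large enough, then typically, for all $h$,
\begin{equation}\label{floor}
J\ge(1-o(1))\varrho^{16}\cI_N,\qquad\nu(h)\le C\|\phi_h\|,\qquad
e^{-C\lambda}|h|_0\le\|\phi_h\|\le2\lambda|h|_0 .
\end{equation}
Moreover $j_0\ge N^{-37}$ on $\Omega_9$.
\end{lemma}
\begin{proof}
\emph{Step 1: a fixed direction.} Suppose $K_h$ is block lower triangular for a finite orthogonal decomposition of $H$. Let $K^{(i)}$ be the diagonal blocks, $w_i=\|K^{(i)}\|_2^2$ and $w=\sum_iw_i$. Given the noise in the earlier blocks, the $i$th component of $\phi_h$ is Gaussian with covariance $K^{(i)}K^{(i)*}$. Whatever its mean is, the Laplace transform of its squared norm at $x>0$ is at most
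$$
\det(I+2xK^{(i)}K^{(i)*})^{-1/2}\le\exp(-xw_i+x^2w_i^2).
$$
Successive conditioning and Chernoff's bound give
\begin{equation}\label{chernoff}
\Prob\big(\|\phi_h\|^2<(1-\delta)w\big)\le\exp\Big(-\frac{\delta^2w}{4\max_iw_i}\Big),\qquad0<\delta<1 .
\end{equation}

\emph{Step 2: all directions.} By Proposition \ref{tools}(i), typically $\|\phi_h-m_h\|\le\lambda\|K_h\|_2$ for all $h$. Then
\begin{equation}\label{compare}
\|\phi_h\|\le2\lambda|h|_0,\qquad|h|_0\le\|\phi_h\|+e^{C\lambda}|h| .
\end{equation}
Let $\mathfrak n(h)\le e^{C\lambda}|h|$ be a deterministic seminorm with $\Prob(\|\phi_h\|<\mathfrak n(h))\le\varepsilon$ for each $h$. By \eqref{compare}, the unit vectors with $|h|_0>e^{C'\lambda}$ satisfy $\|\phi_h\|\ge\mathfrak n(h)$ if $C'$ is large. The set of the remaining unit vectors has an $e^{-C'\lambda}$-net for $|\cdot|_0$ with at most $e^{C\lambda}$ points. So, after removing a further event of probability $e^{C\lambda}\varepsilon$,
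\begin{equation}\label{net}
\|\phi_h\|\ge\mathfrak n(h)-|h|\qquad\text{for all }h .
\end{equation}

\emph{Step 3: the case $\varrho=1$.} Decompose $H$ by coordinates. The diagonal entries of $k_h$ are $2h_1\dot R_n+h_2\alpha_nR_n$, where, for large $n$,
$$
R_n(t)=e^{-at}\,\frac{\sin\omega_nt}{\omega_n},\qquad\omega_n^2=b\alpha_n-a^2 .
$$
By the Riemann--Lebesgue lemma, as $n\to\infty$,
$$
w_n=\int_0^T(T-t)(2h_1\dot R_n+h_2\alpha_nR_n)^2dt=(\varkappa+o(1))\big(4h_1^2+\alpha_nh_2^2/b\big),
$$
uniformly in $h$. Thus $w=(1+o(1))h^\top\cI_Nh$, and $\max_nw_n\le Cw/N$ by (A2). With $\delta=N^{-1/4}$, the bound in \eqref{chernoff} is $\varepsilon=e^{-c\sqrt N}$. Here $\lambda\le C_0\log^2N$, so $e^{C\lambda}\varepsilon\le e^{-\lambda^2}$. Since $\cI_N\ge cNI$, \eqref{net} gives the first claim.

\emph{Step 4: the case $\varrho>1$.} Apply Lemma \ref{plane} to $\phi_h$ with the standard norm. It gives $s_2(K_{g_2})\le\|\Pi K_{g_2}\|\le Y\sqrt{j_0}$. Since $j_0/2\le\det J/\Tr J\le j_0$, any two values of $j_0$ on $\Omega_9$ differ by a factor of at most $N^{37}$. The event $\Omega_9\cap\{Y\le N\}$ has positive probability. For $C_0$ large, Lemma \ref{growth} therefore shows that on the whole of $\Omega_9$,
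$$
j_0\ge N^{-39}\big(N^{c\sqrt{C_0\varrho}}-N\big)^2\ge\varrho^{16}\|\cI_N\| .
$$

\emph{Step 5: the other claims.} In both cases $j_0\ge1$ typically. The comparison in Step 4 then gives $j_0\ge N^{-37}$ on $\Omega_9$, and \eqref{compare} gives the last part of \eqref{floor}. Finally, decompose $H$ according to the $q/2$ consecutive time intervals of length $2\tau$. All the $w_i$ are equal and at least $\tau\nu(h)^2$. With $\delta=1/2$ we may take $\mathfrak n=\sqrt T\nu/2$ and $\varepsilon=e^{-q/32}\le e^{-\lambda^2/32}$. Now \eqref{net} gives the bound on $\nu$.
\end{proof}

\begin{theorem}\label{consistency}
Let $T>0$ be fixed. For every $Q$ and every initial condition, with probability at least $1-CN^{-2}$,
$$
J\ge(1-o(1))\cI_N\qquad\text{and}\qquad|\cI_N^{1/2}(\hat\theta-\theta)|\le C\log^2N .
$$
In particular, $\hat\theta\to\theta$ a.s.\ as $N\to\infty$.
\end{theorem}
\begin{proof}
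Apply Proposition \ref{tools}(ii) to $\phi_h$, in coordinates orthonormal for $|\cdot|_0$, with $x=\lambda^2$ and $\varepsilon=e^{-\lambda^2}$. By \eqref{floor}, typically $|h\cdot U|\le C\lambda\|\phi_h\|$ for all $h$. That is,
\begin{equation}\label{score}
|J^{-1/2}U|\le C\lambda .
\end{equation}
By \eqref{error} and \eqref{floor}, typically $|\cI_N^{1/2}(\hat\theta-\theta)|\le C\lambda\varrho^{-8}\le C\log^2N$. It remains to use \eqref{omega}, the inequality $\lambda\ge\log N$ and the Borel--Cantelli lemma.
\end{proof}

\section{Asymptotic normality of the estimators}\label{normality}
\subsection{A bound uniform in the covariance}
Let $z_0=My(0)$, regarded also as a constant function, and put
$$
d_N=|z_0|=|Q_N^{-1/2}\Lambda u^N(0)| .
$$
Define the operator $\cE f(t)=\int_0^te^{-a(t-r)}f(r)\,dr$ on $H$, and set
$$
\zeta_h=bh_1\cE z_0+\tfrac12h_2e^{-at}z_0,\qquad\tilde\phi_h=\phi_h-\zeta_h .
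$$
Then $\|\zeta_h\|\le Cd_N|h|$. When the noise is shifted in the direction $\tilde\phi_h$, the derivative of $\phi_g$ is $K_g\tilde\phi_h$. It involves the square of the resolvent, but the next lemma expresses it through the first power only.

\begin{lemma}\label{identity}
For $g,h\in\R^2$ let
$$
\eta_{g,h}(t)=t\,\ell_g(\partial)m_h(t)+\int_0^t(t-r)\,(\ell_g(\partial)k_h)(t-r)\,dW(r).
$$
Then
\begin{align*}
K_g\tilde\phi_h&=\tfrac12(I-a\cE)\eta_{g,h}+\tfrac12c_g(I+a\cE)\phi_h+h_1\cE\phi_g\\
&\quad-c_g\big(\tfrac12e^{-at}m_h(0)+h_1\cE\dot W+bh_1\cE z_0\big).
\end{align*}
\end{lemma}
\begin{proof}
In this proof hats denote Laplace transforms. We have $\hat R=(s^2+2as+bM)^{-1}$ and $\hat k_g=c_g+s\ell_g(s)\hat R$. A free solution $f$ satisfies $\hat f=\hat R\,(\dot f(0)+(s+2a)f(0))$. Differentiation in $s$ gives $\widehat{tf}=2(s+a)\hat R\hat f-\hat Rf(0)$. Therefore
$$
\hat k_g\hat f=c_g\hat f+\frac s{2(s+a)}\,\ell_g(s)\widehat{tf}+\frac{(\hat k_g-c_g)f(0)}{2(s+a)} .
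$$
Here $\ell_g(s)\widehat{tf}$ is the transform of $t\ell_g(\partial)f-c_gf$. So
$$
K_gf=\tfrac12(I-a\cE)\big(t\ell_g(\partial)f\big)+\tfrac12c_g(I+a\cE)f+\tfrac12(K_g-c_g)\big(e^{-at}f(0)\big).
$$
Apply this to $m_h$, for which $m_h(0)=2h_1\dot y(0)+h_2z_0$. Apply it also to the columns of $k_h$, for which $k_h(0)=2h_1I$, and convolve with $dW$. With $\xi=e^{-at}\dot y(0)+\cE\dot W$, the sum of the two results is
$$
K_g\phi_h=\tfrac12(I-a\cE)\eta_{g,h}+\tfrac12c_g(I+a\cE)\phi_h+(K_g-c_g)\big(h_1\xi+\tfrac12h_2e^{-at}z_0\big).
$$
The function $\E y-y(0)$ starts from zero and is driven by the constant force $-bz_0$. Hence $m_g=k_g\dot y(0)-b(K_g-c_g)z_0$. Since $\cE$ commutes with convolutions,
$$
K_g\xi=\cE\phi_g+b(K_g-c_g)\cE z_0 .
$$
Substituting this and subtracting $K_g\zeta_h$ completes the proof.
\end{proof}

Define
$$
\cK=\sup_{g,h\ne0}\frac{\|K_g\tilde\phi_h\|}{\|\phi_g\|\,\|\phi_h\|}.
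$$

\begin{lemma}\label{curvature}
Let $d_N\le\sqrt N$. There is a random variable $Y\ge1$ with $\Prob(Y>x)\le C/x$ such that typically $\cK\le C\lambda^6\varrho^{-8}N^{-1/2}\,Y$.
\end{lemma}
\begin{proof}
Let $H_0\subset H$ consist of the functions that are free on each interval $(i\tau,(i+1)\tau)$. By Lemma \ref{bernstein}, piecewise differentiation $\partial$ is an operator on $H_0$ of norm at most $\beta$. Write $\ell_h$ for $\ell_h(\partial)$ on $H_0$, and put $|h|_*^2=h_1^2+\beta^2h_2^2$. Then $\|\ell_h\|\le C|h|_*$. With $\bar t=\tau\lfloor t/\tau\rfloor$, define
$$
X_hf(t)=\int_0^{\bar t}k_h(t-r)f(r)\,dr,\qquad\psi_h=m_h+X_h\dot W .
$$
Both take values in $H_0$. Since $k_h=\ell_h(\partial)\dot R$ and $m_h=\ell_h(\partial)\E\dot y$, we have
\begin{equation}\label{commute}
\ell_gX_h=\ell_hX_g,\qquad\ell_g\psi_h=\ell_h\psi_g .
\end{equation}

Take $Y$, $g_i$, $l_i$ and $\Pi$ from Lemma \ref{plane}. All the norms $\|\ell_{g_i}X_{g_j}\|_2$ are at most $CYl_1$. For $i=j=2$ we need a better bound. The range of $(I-\Pi)X_{g_2}$ is contained in the line through $\psi_{g_1}$, and \eqref{commute} gives $\|\ell_{g_2}\psi_{g_1}\|=\|\ell_{g_1}\psi_{g_2}\|\le Cl_2$. Hence
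$$
\|\ell_{g_2}X_{g_2}\|_2\le C\|\Pi X_{g_2}\|_2+\frac{Cl_2}{l_1}\|X_{g_2}\|_2\le CYl_2 .
$$
(If $l_1=0$, all the $X_h$ vanish.) Expanding $g$ and $h$ in the basis $g_1,g_2$, we get
\begin{equation}\label{bilinear}
\|\ell_gX_h\|_2\le CY\big(|g|_*\|\psi_h\|+|h|_*\|\psi_g\|\big)\qquad\text{for all }g,h .
\end{equation}

Let $\mathsf t$ be multiplication by the time variable. Splitting the integral in $\eta_{g,h}$ at $\bar t$ gives
$$
\eta_{g,h}=\mathsf t\,\ell_g\psi_h-(\ell_gX_h\mathsf t)\dot W+X'_{g,h}\dot W,
$$
where $X'_{g,h}$ has the kernel $(t-r)(\ell_g(\partial)k_h)(t-r)1_{\{\bar t<r<t\}}$. By \eqref{bern}, $\|X'_{g,h}\|_2\le C|g|_*\nu(h)$. Also $\|K_h-X_h\|_2\le C\nu(h)$.

Apply Proposition \ref{tools}(i) with $x=\lambda$ to $\cE$, to $K_h-X_h$, and to the two families $\ell_gX_h\mathsf t$ and $X'_{g,h}$, which are linear in $g\otimes h$. By \eqref{floor} and \eqref{bilinear}, typically $\|\cE\dot W\|\le C\lambda\sqrt N$, $\|\psi_h\|\le C\lambda\|\phi_h\|$ and
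\begin{equation}\label{eta}
\|\eta_{g,h}\|\le C\lambda^2Y\big(|g|_*\|\phi_h\|+|h|_*\|\phi_g\|\big)\qquad\text{for all }g,h .
\end{equation}

The other terms in Lemma \ref{identity} obey the same bound. This is clear for the second and the third. For the last one, note that $|c_g|\le C|g|_*/\beta$ and $\sqrt N|h_1|\le C\|\phi_h\|$. Moreover $|m_h(0)|\le\sqrt{3\beta}\,\|\psi_h\|$, because $\psi_h=m_h$ on $(0,\tau)$. So the right side of \eqref{eta} bounds $\|K_g\tilde\phi_h\|$. Finally, (A2) and \eqref{floor} give
$$
|h|_*\le C\lambda^4(h_1^2+\alpha_Nh_2^2)^{1/2}\le C\lambda^4\varrho^{-8}N^{-1/2}\|\phi_h\|,
$$
and the lemma follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (A2), fix $T>0$, and write $J=LL^\top$, where $L$ is lower triangular with positive diagonal. There is a constant $C$, depending only on $(\alpha_n)$, $T$ and $\Theta$, such that
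$$
\sup_{B\subset\R^2\ \mathrm{convex}}\big|\Prob\big(L^\top(\hat\theta-\theta)\in B\big)-\mathcal N(0,I)(B)\big|
\le C\,\frac{(\log N)^{17}+d_N\log N}{\sqrt N}
$$
for all $N\ge2$, all $\theta\in\Theta$, all $Q$ satisfying (A1) and all initial conditions.
\end{theorem}
\begin{proof}
We may assume that $N$ is large and $d_N\le\sqrt N$. By \eqref{error} and symmetry, it is enough to treat $F=L^{-1}U$.

\emph{Step 1: Stein's equation.} The $N^{-1}$-neighbourhood of the boundary of a convex set has Gaussian measure at most $C/N$. So it suffices to estimate $\E\varphi(F)-\bar\varphi$, where $\varphi:\R^2\to[0,1]$ is smooth, $|\nabla\varphi|\le CN$ and $\bar\varphi=\int\varphi\,d\mathcal N(0,I)$. Let $(P_t)$ be the Ornstein--Uhlenbeck semigroup on $\R^2$. The function $f=-\int_0^\infty(P_t\varphi-\bar\varphi)\,dt$ solves
$$
\Delta f-x\cdot\nabla f=\varphi-\bar\varphi .
$$
With $\sigma_t^2=1-e^{-2t}$, Mehler's formula gives $|\nabla P_t\varphi|\le Ce^{-t}/\sigma_t$ and $\|\nabla^2P_t\varphi\|\le Ce^{-2t}\min(\sigma_t^{-2},N/\sigma_t)$. Hence
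\begin{equation}\label{stein}
|\nabla f|\le C,\qquad\|\nabla^2f\|\le C\log N .
\end{equation}

Take a smooth $\chi_0:\R\to[0,1]$ with $|\chi_0'|\le C$ that equals one on $[-8\log N,8\log N]$ and vanishes outside $[-9\log N,9\log N]$. Put
$$
\chi=\chi_0\Big(\log\frac{\det J}{\E\det J}\Big)\,\chi_0\Big(\log\frac{\Tr J}{\E\Tr J}\Big).
$$
By \eqref{omega}, $\E(1-\chi)\le CN^{-2}$. Where $\chi\ne0$, the matrix $J$ stays in a compact set of positive definite matrices. This justifies the chain rule below.

\emph{Step 2: integration by parts.} For a random variable $\mathcal G\in\mathbb D^{1,2}$ put $\mathfrak d_k\mathcal G=\langle\tilde\phi_k,\cD\mathcal G\rangle$, and let $\tilde U_k=\int_0^T\tilde\phi_k\cdot dW$. Then $\E[\tilde U_k\mathcal G]=\E\,\mathfrak d_k\mathcal G$. Let
$$
\Gamma(g,h)=\int_0^TK_g\tilde\phi_h\cdot dW,
$$
extended to random $g,h$ by bilinearity. By \eqref{phi} and the stochastic Fubini theorem,
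$$
\mathfrak d_k\phi_i=K_i\tilde\phi_k,\qquad
\mathfrak d_kU_i=\langle\phi_i,\tilde\phi_k\rangle+\int_0^TK_i\tilde\phi_k\cdot dW .
$$

Let $g_1,g_2$ now be the rows of $L^{-1}$, so that $\phi_{g_1},\phi_{g_2}$ are orthonormal. Put $\mathfrak D_j=\sum_k(L^{-1})_{jk}\mathfrak d_k$ and $E_j=L^{-1}\mathfrak D_jL$. The matrix $E_j+E_j^\top=L^{-1}(\mathfrak D_jJ)L^{-\top}$ has the entries
$$
\langle K_{g_i}\tilde\phi_{g_j},\phi_{g_k}\rangle+\langle K_{g_k}\tilde\phi_{g_j},\phi_{g_i}\rangle,
$$
which are bounded by $2\cK$. Since $E_j$ is triangular, $\|E_j\|\le C\cK$. Also $-C\cK J\le\mathfrak D_jJ\le C\cK J$, and therefore $|\mathfrak D_j\chi|\le C\cK1_{\Omega_9}$. From $\mathfrak D_jL^{-1}=-E_jL^{-1}$ we get
\begin{gather*}
\sum_k\mathfrak d_k(L^{-1})_{jk}=-\sum_i(E_i)_{ji},\\
\mathfrak D_jF_i=\delta_{ij}-\langle\phi_{g_i},\zeta_{g_j}\rangle+\Gamma(g_i,g_j)-(E_jF)_i .
\end{gather*}
Insert these formulae into
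$$
\E\big[\chi\,(L^{-1}\tilde U)\cdot\nabla f(F)\big]=\sum_{j,k}\E\,\mathfrak d_k\big(\chi\,(L^{-1})_{jk}\,\partial_jf(F)\big).
$$
The terms $\delta_{ij}$ produce $\E[\chi\Delta f(F)]$. By \eqref{stein},
\begin{equation}\label{remainder}
\big|\E[\chi(\varphi(F)-\bar\varphi)]\big|\le C\log N\cdot\E[1_{\Omega_9}\mathcal R],
\end{equation}
where
$$
\mathcal R=\cK(1+|F|)+\max_{i,j}|\Gamma(g_i,g_j)|+j_0^{-1/2}\big(d_N+|U-\tilde U|\big).
$$

\emph{Step 3: the exceptional event.} On $\Omega_9$, Lemma \ref{lower} gives $|g_i|\le j_0^{-1/2}\le N^{19}$. Hence, on $\Omega_9$,
$$
\cK\le e^{C\lambda},\qquad|g_i|_0\le e^{C\lambda}\big(1+\|K_1\dot W\|+\|K_2\dot W\|\big).
$$
The variables $\sup_h|h\cdot U|/|h|_0$ and $\sup_{g,h}|\Gamma(g,h)|/(|g||h|_0)$ have $L^4$ norms at most $e^{C\lambda}$. This follows from the It\^o isometry and hypercontractivity, applied in orthonormal bases. Thus $\E[1_{\Omega_9}\mathcal R^2]\le e^{C\lambda}$. An event of probability $Ce^{-c\lambda^2}$ therefore contributes at most $C/N$ to $\E[1_{\Omega_9}\mathcal R]$.

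\emph{Step 4: the typical event.} By \eqref{score}, typically $|F|\le C\lambda$. Apply Proposition \ref{tools}(ii) to $g\otimes h\mapsto K_g\tilde\phi_h$, with the tensor product of the norms $|\cdot|$ and $|\cdot|_0$, and with $x=\lambda^2$, $\varepsilon=e^{-\lambda^2}$. By \eqref{floor}, typically $\|V\|\le e^{C\lambda}$ there, and $|g_i|\le|g_i|_0\le e^{C\lambda}$. So typically
$$
|\Gamma(g_i,g_j)|\le C\lambda\cK+N^{-1}.
$$
Now combine Lemma \ref{curvature} with the bounds $\cK\le e^{C\lambda}$ and $j_0\ge cN$. Typically,
$$
\sqrt N\,\mathcal R\le C\lambda^7\varrho^{-8}\min(Y,e^{C\lambda})+C\big(1+d_N+|U-\tilde U|\big).
$$
We have $\E\min(Y,e^{C\lambda})\le C\lambda$, $\E|U-\tilde U|\le Cd_N$ and $\lambda/\varrho\le C\log^2N$. Hence
$$
\E[1_{\Omega_9}\mathcal R]\le CN^{-1/2}\big((\log N)^{16}+d_N\big),
$$
and \eqref{remainder} completes the proof.
\end{proof}

\begin{remark}
If $u_1=0$, then $d_N=0$ and we get \eqref{intro}. If $Au_1=Q^{1/2}z$ for some $z\in L^2(D)$, then $d_N\le\|z\|_{L^2(D)}$ for all $N$. The initial velocity is not restricted. We make no claim about normality at fixed $T$ when $d_N\log N/\sqrt N$ does not tend to zero.

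The second coordinate of $L^\top(\hat\theta-\theta)$ is $(\hat b-b)/\sqrt{(J^{-1})_{22}}$. The proof is the same for upper triangular $L$, which gives the corresponding statistic for $\hat a$. So for $u_1=0$ the usual confidence intervals and ellipses have the nominal asymptotic level, uniformly in $Q$.
\end{remark}

\begin{proposition}\label{sharp}
If $Q$ is diagonal and $u_1=u_2=0$, the distance in Theorem \ref{main} is at least $c/(\sqrt N\log N)$ for large $N$.
\end{proposition}
\begin{proof}
Let $F'=U_1/\max(\|\phi_1\|,\sqrt{\varkappa N})$. By \eqref{chernoff}, $F'$ equals $F_1=U_1/\|\phi_1\|$ outside an event of probability $e^{-cN}$. Integration by parts gives
$$
\E F'=-\E\Big[1_{\{\|\phi_1\|^2>\varkappa N\}}\frac{\langle K_1\phi_1,\phi_1\rangle}{\|\phi_1\|^3}\Big].
$$
Here $M=\Lambda$. For $f\in H$ and $z=R*f$ we have $K_1f=2\dot z$, and the energy identity gives
$$
\langle K_1f,f\rangle=|\dot z(T)|^2+b\,z(T)\cdot\Lambda z(T)+4a\|\dot z\|^2\ge a\|K_1f\|^2 .
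$$
The coordinates of $K_1\phi_1$ are independent stochastic convolutions, with the kernels $2te^{-at}\cos\omega_nt+o(1)$. So $\|K_1\phi_1\|^2/N$ converges in probability to a positive constant, and so does $\|\phi_1\|^2/N$. It follows that $\E F'\le-c/\sqrt N$.

The variable $U_1$ lies in the second chaos and has variance at most $CN$. Hence $\Prob(|F'|>x)\le Ce^{-cx}$. Now $\E F'$ is the integral of the difference between the standard normal distribution function and that of $F'$. The range $|x|>C\log N$ contributes at most $1/N$ to it, and the claim follows.
\end{proof}

\subsection{Efficiency and the minimax constant}
A standard Gaussian vector in $\R^2$ has length greater than $r$ with probability $e^{-r^2/2}$.

\begin{theorem}\label{optimal}
Fix $T,r>0$. Let $\theta_N^*$ be arbitrary estimators based on the first $N$ modes, which may use the knowledge of $Q$.

1) For every $Q$ and every initial condition with $d_N\log N/\sqrt N\to0$,
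$$
\liminf_{N\to\infty}\ \sup_{\theta\in\Theta}\Prob\big(|J^{1/2}(\theta^*_N-\theta)|>r\big)\ge e^{-r^2/2}
=\lim_{N\to\infty}\ \sup_{\theta\in\Theta}\Prob\big(|J^{1/2}(\hat\theta-\theta)|>r\big).
$$

2) For $u_1=u_2=0$,
$$
\liminf_{N\to\infty}\sup_{\theta\in\Theta,\,Q}\Prob\big(|\cI_N^{1/2}(\theta^*_N-\theta)|>r\big)\ge e^{-r^2/2}
=\lim_{N\to\infty}\sup_{\theta\in\Theta,\,Q}\Prob\big(|\cI_N^{1/2}(\hat\theta-\theta)|>r\big).
$$
The lower bound remains true if $Q$ is any fixed diagonal covariance.
\end{theorem}
\begin{proof}
The equality in 1) follows from Theorem \ref{main}. For the inequality, give $\theta$ the uniform prior on $\Theta$. The posterior is $\mathcal N(\hat\theta,J^{-1})$ conditioned on $\Theta$. By Theorem \ref{consistency}, the mass $\mathfrak m=\mathcal N(\hat\theta,J^{-1})(\Theta)$ tends to one in probability under the joint law. Among the discs of radius $r$, the centred one has the largest Gaussian measure. So the posterior probability of $\{|J^{1/2}(\theta_N^*-\theta)|\le r\}$ is at most $\min(1,(1-e^{-r^2/2})/\mathfrak m)$. Taking expectations proves 1).

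Let $Q$ be diagonal and $u_1=u_2=0$. Then $\|\phi_h\|^2$ is a sum of independent terms with means $w_n$ and variances at most $2w_n^2$, where $w_n$ is as in Step 3 of Lemma \ref{lower}. Hence $\cI_N^{-1/2}J\cI_N^{-1/2}\to I$ in probability, uniformly on $\Theta$. The lower bound in 2) now follows from 1).

By Theorem \ref{consistency}, $|\cI_N^{1/2}(\hat\theta-\theta)|\le(1+o(1))|L^\top(\hat\theta-\theta)|$ with probability at least $1-CN^{-2}$, uniformly in $\theta$ and $Q$. Theorem \ref{main} gives the matching upper bound.
\end{proof}

\subsection{Comparison with the minimum contrast estimators}\label{long}
We finish with the regime of \cite{janak}. Here the usual ergodic argument suffices, and (A2) is not needed.

\begin{theorem}\label{longtime}
Fix $N$, $Q$ and any initial condition. As $T\to\infty$, we have $\hat\theta\to\theta$ a.s., and $\sqrt T(\hat\theta-\theta)$ converges in law to $\mathcal N(0,\mathcal V_N)$, where
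\begin{equation}\label{variance}
\mathcal V_N\le\diag\Big(\frac aN,\ \frac{4ab}{\Sigma_N}\Big).
\end{equation}
The two matrices are equal if and only if $Q_N$ commutes with $\Lambda$.
\end{theorem}
\begin{proof}
The process $(y,\dot y)$ is a stable Ornstein--Uhlenbeck process. By the ergodic theorem, $J/T\to\mathcal J$ a.s., where $h^\top\mathcal Jh=\int_0^\infty\|k_h(t)\|_2^2\,dt$. The integrals of $\dot R_n^2$, $R_n^2$ and $R_n\dot R_n$ over $(0,\infty)$ are $1/(4a)$, $1/(4ab\alpha_n)$ and $0$. Keeping only the diagonal entries of $k_h$, we get
$$
h^\top\mathcal Jh\ge\frac Na\,h_1^2+\frac{\Sigma_N}{4ab}\,h_2^2 .
$$
The strong law and the central limit theorem for martingales, applied in \eqref{error}, give both limits, with $\mathcal V_N=\mathcal J^{-1}$.

Equality for all $h$ means that every $k_h(t)$ is diagonal. Since $\dot k_{(0,1)}(0)=M$, this happens exactly when $M$ is diagonal. The triangular matrix $M=G^{-1}\Lambda G$ is diagonal if and only if it is symmetric, that is, if and only if $\Lambda Q_N=Q_N\Lambda$.
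\end{proof}

The limiting variances in \cite[Theorems 5.4 and 5.8]{janak} are positive constants, although those estimators use all the modes. The bounds in \eqref{variance} do not depend on $Q$ and tend to zero as $N$ grows.

\section{Examples}\label{examples}
\begin{example}
For the wave equation \eqref{wave} on a smooth bounded domain $D\subset\R^d$, Weyl's law gives $\alpha_n\asymp n^{2/d}$. So (A2) holds and $\Sigma_N\asymp N^{1+2/d}$. For $u_1=0$, the errors of $\hat a$ and $\hat b$ are $O(N^{-1/2})$ and $O(N^{-1/2-1/d})$ in probability, uniformly in $Q$. For the plate equation, $-A$ is the square of the Dirichlet Laplacian, and the second rate becomes $N^{-1/2-2/d}$.

The noise may even be confined to a nonempty open set $D_0\subset D$. Take $Q=1_{D_0}Q'1_{D_0}$ with $Q'$ nuclear and strictly positive. Finite combinations of eigenfunctions are real analytic in the connected set $D$, so (A1) holds, although $Q$ need not be injective.
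\end{example}

\begin{example}\label{random}
Let $\alpha_1\ne\alpha_2$ and $u_1=u_2=0$. Let $Q$ be diagonal, except that the first two coordinates of the noise have correlation $\rho$. The only off-diagonal entry of $R$ is then $\rho(1-\rho^2)^{-1/2}(R_2-R_1)$. For every $N\ge2$, as $\rho\to1$,
$$
(1-\rho^2)J_{11}\to4\int_0^T\Big(\int_0^t(\dot R_2-\dot R_1)(t-r)\,dW_1(r)\Big)^2dt .
$$
The limit is not constant and does not depend on $N$. So $J$ satisfies no law of large numbers uniformly in $Q$, whereas the bound of Theorem \ref{main} does not depend on $\rho$.
\end{example}

\begin{example}
The simulation in \cite[Section 7]{janak} uses $a=1$, $b=0.2$, $\alpha_n=\pi^2n^2$ and $N=10$. The better family of estimators there has the theoretical limiting variances $0.4505$ and $0.0343$. With the same ten modes, \eqref{variance} gives $0.1$ and $0.8/(385\pi^2)\approx0.00021$.
\end{example}

\end{document}
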